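# Softmax Regression and Linear Programming Need $\sqrt n$ Sequential Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax regression models the training of one attention unit: given $A\in\mathbb R^{n\times d}$ and a distribution $b$, find $x$ for which the softmax of $Ax$ is close to $b$. Deng, Li and Song showed that logarithmically many Newton steps suffice under heavy regularization and from a warm start. Without these conditions, known methods for the cross-entropy loss take about $\min\{\sqrt n,R^{2/3}\}$ steps, where $R$ bounds $\|A\|\cdot\|x\|_2$ or the inverse of the regularization weight.

We prove that both exponents are optimal among all parallel algorithms with polynomial work, unless the iteration of every small circuit can be parallelized. Such a speedup would break repeated-squaring time-lock puzzles. The lower bound holds at constant accuracy, for both the squared loss and the cross-entropy loss.

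Under the same hypothesis, solving a linear program with $n$ constraints and coefficients in $\{0,\pm1\}$ to accuracy $1/n$ requires depth $n^{1/2-o(1)}$. So no method with parallelizable iterations improves polynomially on the $\sqrt n$ iteration count of interior point methods.

The main tool is unconditional. It simulates $T$ steps of a small circuit by a linear program of size $T^{2+\gamma}$ that tolerates an error of $T^{-1-\gamma}$ in every equation, for any constant $\gamma>0$.

## 1 Introduction

The softmax unit turns scores into probabilities, and it appears in every attention layer of a large language model. These models are trained on highly parallel hardware. Extra processors make each training step faster, but the steps still run one after another. We ask how many such steps are needed to fit a single softmax unit.

**Definition 1.1 (Softmax Regression).** Given $A\in\mathbb R^{n\times d}$ and a probability vector $b\in\mathbb R^n$, let
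$$f(x):=\langle\exp(Ax),\mathbf 1_n\rangle^{-1}\exp(Ax).$$
The squared loss of [DLS23] and the cross-entropy loss are
$$L_{\rm sq}(x):=0.5\,\|f(x)-b\|_2^2,\qquad L_{\rm ce}(x):=-\sum_{i=1}^n b_i\ln f(x)_i .$$

**Definition 1.2 (Bounded and Regularized Softmax Regression).** Let $L$ be either loss, let $\|A\|\le1$, and let $R\ge1$.

- The *bounded* problem asks for $\tilde x$ with $L(\tilde x)\le\min_{\|x\|_2\le R}L(x)+\epsilon$.
- The *regularized* problem asks to minimize $L(x)+0.5\,w^2\|Ax\|_2^2$ over $\mathbb R^d$ within additive error $\epsilon$, where $w=1/R$.

Deng, Li and Song [DLS23] study the regularized squared loss with weights larger than $10$. They prove that an approximate Newton method, started very near the optimum, converges in $O(\log(1/\epsilon))$ steps. Their aim is to explain why iterative methods can train a softmax unit, so it is natural to ask what happens as the regularization goes to zero.

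For the convex loss $L_{\rm ce}$ there are two upper bounds.

- Interior point methods need $\widetilde O(\sqrt n)$ linear system solves [NN94].
- Acceleration with a ball oracle needs $\widetilde O(R^{2/3})$ solves [CJJ+20]. It applies because the regularized minimizer satisfies $\|Ax^*\|_2\le R\sqrt{2\ln n}$.

At constant accuracy the bounded problem reduces to the regularized one. A linear system can be solved with polynomial work and polylogarithmic depth [Csa76], so these iteration counts also bound parallel time.

The first bound goes back to Renegar's algorithm for linear programming [Ren88]. Whether it can be improved by a polynomial factor when $d\approx n$ is a long-standing question. An unconditional lower bound against all parallel algorithms would separate NC from P, so some hypothesis is needed. Ours says that iterating a small circuit is sequential in the worst case.

**Definition 1.3 (Iterated Circuit Problem).** The input consists of

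- an integer $T$, written in unary;
- a fan-in-two circuit $F:\{0,1\}^m\to\{0,1\}^m$ with at most $2^{(\log T)^{1/4}}$ gates, inputs included;
- a string $u\in\{0,1\}^m$.

The answer is the first bit of the $T$-fold iterate $F^T(u)$.

**Hypothesis 1.4.** There is no constant $\kappa>0$ for which a randomized parallel algorithm solves the iterated circuit problem with work $T^{O(1)}$ and depth $O(T^{1-\kappa})$.

If the hypothesis failed, one could compute $u^{2^T}\bmod N$ for every $\lambda$-bit modulus $N$ in depth about $T^{1-\kappa}$, where $T$ and the work are quasi-polynomial in $\lambda$. This would break the time-lock puzzles of [RSW96]. Every other iterated function proposed for delay cryptography [BBBF18] would be sped up in the same way.

### 1.1 Our Result

**Theorem 1.5 (Main Result, informal version of Theorem 8.1).** Suppose that

- Hypothesis 1.4 holds;
- $R=n^a$ for a constant $a>0$;
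- the loss is $L_{\rm sq}$ or $L_{\rm ce}$, and the accuracy is $\epsilon=0.1$.

Then every polynomial-work algorithm for bounded or regularized softmax regression has depth at least
$$\min\{\sqrt n,\ R^{2/3}\}^{\,1-o(1)}.$$

For $L_{\rm ce}$ this matches the upper bounds above for every $a$. For the nonconvex loss $L_{\rm sq}$ we claim only the lower bound.

**Theorem 1.6 (Linear programming, informal version of Theorem 8.2).** Under Hypothesis 1.4, every polynomial-work algorithm that solves linear programs with $n$ constraints to accuracy $1/n$ has depth at least $n^{1/2-o(1)}$. This holds even if all coefficients are in $\{0,\pm1\}$ and all variables lie in $[0,1]$.

Both theorems bound the iteration count of any method whose iterations have polynomial work and depth $n^{o(1)}$. This covers gradient and momentum methods, exact and sketched Newton methods, and path following with any barrier whose derivatives can be evaluated in parallel. The algorithm sees the entire input, and its memory is limited only by its work.

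The hypothesis enters only in the last step. The underlying reduction (Theorem 7.1) is unconditional.

**Roadmap.** Section 2 discusses related work, and Section 3 outlines the proof. Section 4 fixes notation and parameters. Section 5 builds a code whose distance can be enforced by linear equations. Section 6 uses it to simulate a long computation. Section 7 produces the linear system and the softmax instance. Section 8 proves the main theorems.

## 2 Related Work

### 2.1 Attention Theory

**Computation.** Alman and Song [AS23] initiated the study of how the sequential cost of attention depends on the size of its entries. Their lower bound assumes the Strong Exponential Time Hypothesis, whose refutation was announced in 2026 (see the account in [Chu26]). Hypothesis 1.4 concerns the depth of a polynomial-time computation. We know of no consequence of those refutations for it.

**Convergence and optimization.** Regression with the exponential function was studied in [LSZ23], and its normalized form in [DLS23]. Both papers prove local convergence under strong regularization.

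### 2.2 Convex Optimization

**Upper bounds.** Lee and Sidford [LS14] reduced the iteration count for linear programs to $\widetilde O(\sqrt d)$, and Song and Zhang [SZ26] gave an analogue for semidefinite programs. Our instances have $d\le n$, so Theorem 1.6 also excludes depth $d^{1/2-\kappa}$. A separate line of research reduces total work [CLS19, BLSS20, LPT+25].

**Lower bounds for restricted algorithms.** There are iteration lower bounds for particular families of interior point methods [TY96, DNT08, ABGJ18]. There are also lower bounds for algorithms that access the objective only through an oracle [Nem94, BJL+19], including an $R^{2/3}$ bound for ball oracles [CJJ+20]. Mulmuley [Mul99] proved depth lower bounds in a model without bit operations, using numbers with polynomially many bits.

**P-completeness.** Linear programming is P-complete [DLR79], even to approximate [Ser91, Meg92]. These reductions are sensitive to exponentially small violations of the constraints, so they do not address algorithms whose depth contains a factor $\log(1/\epsilon)$. Simulations by refereed games [FKS95, FK97] are more robust, but they were not designed to control the exponent of the size. The aim of identifying the exact parallel exponent of a P-complete problem is due to Condon [Con94]. Worst-case non-parallelizability was used as a cryptographic assumption in [BGJ+16].

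**Tools.** We use the Sherali–Adams relaxation [SA90]. Our code uses random folding as in the sum-check protocol [LFKN92], and we trace wrong gates back to wrong inputs as in [KW90].

## 3 Technique Overview

**The loss of precision.** Write the usual linear constraints for each gate of a circuit. An error $e$ on each input of a gate permits an error $2e$ on its output. After $T$ steps the constraints are useless unless they hold to about $T$ bits of precision. We need errors to grow by a factor of only $1+O(1/T)$ per step.

**Encoding the state.** Think of a fractional solution as a mixture of the true state with some mass of wrong states. Store each state in a code of relative distance $1-\beta$. Wrong mass is then already wrong on almost every symbol, so one step increases the error by a factor of at most $1/(1-\beta)$.

A fractional solution need not be an actual mixture, so the distance must follow from the linear equations themselves. Section 5 arranges this. Taking $\beta=1/T$ would make the program far too large, and we use $\beta=T^{-o(1)}$.

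**Sending wrong mass to other lanes.** Suppose we have a gadget that multiplies error by $1+1/B$. Running it $B$ times in a row would multiply error by about $e$. Instead, we make about $B$ copies of each stage, which we call lanes. At stage $j$, mass chooses its lane according to the $j$-th symbol of a second, shorter encoding of its starting state.

Mass that starts wrong meets the true state in only about a $1/B$ fraction of the stages. In the other stages it cannot corrupt anything. So all $B$ stages together multiply error by only $1+1/B$.

The number of steps has grown by a factor $B$ and the size by about $B^2$, while the guarantee is unchanged. Recursion gives size about $T^2$.

**A nearly optimal code.** To obtain the exponent $2$, the length and the alphabet size of the shorter code must both be close to the inverse of its agreement probability. Ordinary folding does not achieve this, since one unlucky random digit destroys a disagreement. Our code retains all earlier folds, so a failed fold can be retried with the next digit. Agreement then requires almost all digits to be unlucky.

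**The radius.** The true solution occupies only the correct lanes. It has about $T$ nonzero entries, hence norm about $\sqrt T$. The equations tolerate error about $1/T$. Scaling this tolerance to a constant gives $R\approx T^{3/2}$.

## 4 Preliminary

Section 4.1 gives notation. Section 4.2 puts the computation in a normal form. Section 4.3 sets the parameters.

### 4.1 Notations

We write $\|A\|$ for the spectral norm and $\log$ for the base-two logarithm. Expectations are over uniform distributions. A parallel algorithm is a randomized PRAM algorithm with logarithmic word size and success probability at least $2/3$.

An *$\eta$-solution* of a system of linear equations is a nonnegative vector that satisfies each equation up to additive error $\eta$.

### 4.2 States and Checkpoints

Fix an instance $(T,F,u)$ with $T$ sufficiently large. Add a counter to $F$ that freezes its state after $T$ steps. Any number of iterations that is at least $T$ now gives the same answer. After padding, the circuit has $s=\Theta(2^{(\log T)^{1/4}})$ gates.

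A *slot* consists of $s$ bits, one per gate. A *state* $z\in\{0,1\}^M$ consists of slots $0,1,\dots,\lceil\log T\rceil$, padded so that $M=2^v$. Thus $v=\Theta((\log T)^{1/4})$.

A map on states is *local* if each output bit depends on at most two input bits. We use the following maps.

- $\Phi_0$ evaluates the gates in slot $0$ one at a time and then copies the outputs to the inputs. It is a composition of at most $s$ local maps.
- $\mathrm{save}_\ell$ copies slot $0$ into slots $1,\dots,\ell$. It is local.
- $\mathrm{restore}_\ell$ copies slot $\ell$ into slots $0,\dots,\ell-1$. It is local.
- $\Phi_\ell:=\Phi_{\ell-1}^B\circ\mathrm{save}_\ell$ for $\ell\ge1$, where $B$ is defined below.

By induction, $\Phi_\ell$ applies $F$ to slot $0$ exactly $B^\ell$ times and changes no slot above $\ell$. This gives the following fact.

**Fact 4.1.** Let $z_0=\mathrm{save}_\ell(z)$ and $z_j=\Phi_{\ell-1}(z_{j-1})$. Then $\mathrm{restore}_\ell(z_j)=z_0$ for all $j\ge0$.

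### 4.3 Parameters

Fix an integer constant $K\ge4$. Let $r:=Kv$, and let $q$ be the least prime with $q\ge(12r)^K$. Define
$$P:=q^r,\qquad B:=q^{r-3v},\qquad h:=\lceil\log_BT\rceil,\qquad k:=40r^2,$$
$$\delta:=\frac1B,\qquad\alpha:=\frac1{10B},\qquad\beta:=\frac1{100B^2}.$$

**Fact 4.2.** We have

- $s\le M\le B$ and $P=B^{K/(K-3)}$;
- $q^{O(r^3)}=2^{O(v^3\log v)}=T^{o(1)}$;
- $T\le B^h\le T^{1+o(1)}$ and $4^h=T^{o(1)}$.

The last bound holds because $h\le1+(\log T)/v$.

For an $\eta$-solution we write $\Delta:=q^{2k}\eta$. The constants hidden in $O(\Delta)$ are absolute.

## 5 Errors are Visible in the Code

Section 5.1 defines the code. Section 5.2 defines the equations attached to it. Section 5.3 proves that these equations enforce its distance.

### 5.1 Definition of the Code

**Definition 5.1 (Folding with retries).** Let $\rho\in\{r,3r\}$, $y\in\mathbb F_q^M$ and $t=(t_1,\dots,t_\rho)\in\mathbb F_q^\rho$. For $0\le\lambda\le v$ and $0\le j\le\rho$, define vectors $Z_{\lambda,j}\in\mathbb F_q^{M/2^\lambda}$, with coordinates indexed from zero, by $Z_{0,j}:=y$ and
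$$Z_{\lambda,j}[i]:=\sum_{j'=0}^{j-1}\ \sum_{e\in\{0,1\}}t_j^{\,2j'+e}\,Z_{\lambda-1,j'}[2i+e]\qquad(\lambda\ge1).$$
Empty sums are zero, and $0^0=1$. The symbol of $y$ at position $t$ is
$$(Z_{v,1},\dots,Z_{v,\rho})\in\mathbb F_q^\rho.$$
We call it $\mathrm{Short}_t(y)$ when $\rho=r$ and $\mathrm{Long}_t(y)$ when $\rho=3r$.

The vector $Z_{\lambda,j}$ depends on $t$ only through $t_1,\dots,t_j$. We view each code as a circuit with one gate for every triple $(\lambda,(t_1,\dots,t_j),i)$ with $\lambda\ge1$. The entries $Z_{0,j}[i]$ all refer to the gate holding $y_i$. This circuit has depth at most $v$ and fan-in at most $6r$. The set of in-neighbours of $Z_{\lambda,j}[i]$ does not depend on $t_j$.

### 5.2 Definition of a Block

For a local map $g$, let $\mathcal C_g$ be the circuit over $\mathbb F_q$ that takes $z$ as input, computes $g(z)$ in one layer, and computes both encodings of both $z$ and $g(z)$. Its Boolean gates read any nonzero value as $1$.

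We write $\mathrm{Short}^{\rm in}_t$ and $\mathrm{Long}^{\rm in}_t$ for the sets of gates holding the symbols of $z$. The sets $\mathrm{Short}^{\rm out}_t$ and $\mathrm{Long}^{\rm out}_t$ hold the symbols of $g(z)$.

An *assignment* gives values in $\mathbb F_q$ to at most $k$ gates. It is *consistent* if every assigned non-input gate whose in-neighbours are all assigned has the value computed from them.

**Definition 5.2 (Block).** A block for $g$ has a variable $\mu(a)$ for every consistent assignment $a$ of $\mathcal C_g$. For inconsistent $a$ we set $\mu(a):=0$. For every $a$ on fewer than $k$ gates and every unassigned gate $G$, the block has the equation
$$\mu(a)=\sum_{\sigma\in\mathbb F_q}\mu(a\cup\{G\mapsto\sigma\}).\tag{1}$$

The circuit has $q^{O(r)}$ gates. Hence a block has $q^{O(rk)}=T^{o(1)}$ variables and equations.

A state $z$ determines a *true value* for each gate, and we call any other value *wrong*. The *honest solution* for $z$ sets $\mu(a)=1$ if all values in $a$ are true, and $\mu(a)=0$ otherwise. It satisfies (1) exactly.

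For a set $H$ of gates, let $\mathrm{wr}_z(H)$ be the sum of $\mu(a)$ over the assignments with domain $H$ that contain a wrong value.

To *refine* an assignment is to replace it by its $q$ extensions to one more gate, possibly repeatedly. Inconsistent assignments can be discarded, since all their extensions are inconsistent too.

**Fact 5.3.** In an $\eta$-solution, each replacement changes the total $\mu$-weight by at most $\eta$. A refinement that starts from distinct assignments with a common domain makes at most $q^k$ replacements.

Indeed, the replaced assignments are internal nodes of a $q$-ary tree of depth at most $k$.

### 5.3 The Distance Lemma

**Lemma 5.4.** If the following conditions hold

- $\mu$ is an $\eta$-solution of a block, and $z$ is a state;
- $H$ is a set of at most $3r$ gates;

then we have

- Part 1. $(1-\alpha)\,\mathrm{wr}_z(H)\le\mathbb E_t\,\mathrm{wr}_z(\mathrm{Short}^{\rm in}_t)+\Delta$.
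- Part 2. $(1-\beta)\,\mathrm{wr}_z(H)\le\mathbb E_t\,\mathrm{wr}_z(\mathrm{Long}^{\rm in}_t)+\Delta$.

*Proof.* We prove both parts together. Let $\rho\in\{r,3r\}$, let $S_t$ be the set of gates of the corresponding input symbol, and put $\zeta:=q^k\eta$.

Let $e_t$ be the true assignment on $S_t$. Define $\nu_t(a):=\mu(a\cup e_t)$ if $a$ and $e_t$ are compatible, and $\nu_t(a):=0$ otherwise. Let $\mathcal A$ be the set of consistent assignments on $H$ that contain a wrong value.

**Step 1. Reduction to agreement.** Refine $\mathcal A$ to the domain $H\cup S_t$. The extensions that are true on $S_t$ have total weight $\sum_{a\in\mathcal A}\nu_t(a)$. Every other extension also arises by refining a wrong assignment on $S_t$. By Fact 5.3 and nonnegativity,
$$\mathrm{wr}_z(H)\le\mathrm{wr}_z(S_t)+\sum_{a\in\mathcal A}\nu_t(a)+2\zeta.\tag{2}$$

**Step 2. Finding a wrong input.** In each $a\in\mathcal A$, choose a wrong gate. If it is not an input gate, refine $a$ to its in-neighbours. In each consistent extension one of them is wrong, and we continue from that gate.

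After at most $v+1$ rounds we obtain a family $\mathcal A_0$ in which every assignment has a wrong input gate $Z_{0,0}[i]$. Mark this gate.

**Step 3. Moving the mark upward.** We build families $\mathcal A_j$ that depend on $t_1,\dots,t_j$. Each $a\in\mathcal A_j$ has a marked wrong gate $Z_{\lambda,j'}[i]$ with $j'\le j$. We call $\lambda=\lambda(a)$ its height.

Let $a\in\mathcal A_{j-1}$. If its height is $v$, keep it unchanged. Otherwise refine it to the in-neighbours of
$$G:=Z_{\lambda+1,j}[\lfloor i/2\rfloor].$$
These in-neighbours include the marked gate, and this refinement does not depend on $t_j$.

Fix a consistent extension $a'$. Take the value of $G$ computed from $a'$ and subtract the true value of $G$. The result is a polynomial in $t_j$ of degree less than $2\rho$. The marked gate contributes a nonzero coefficient. So at most a fraction $\theta:=2\rho/q$ of the values of $t_j$ are roots.

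- If $t_j$ is a root, put $a'$ into $\mathcal A_j$ with its old mark.
- Otherwise refine $a'$ to $G$, if $G$ is not yet assigned. Consistency forces $G$ to be wrong. Mark $G$, and put the result into $\mathcal A_j$.

Even after $S_t$ is added, no assignment involves more than
$$3r+6r(v+1)+3r(6r+1)+3r\le k$$
gates.

**Step 4. A potential function.** Let $\pi(i,g):=\Pr[\mathrm{Bin}(i,1-\theta)<g]$. This is nondecreasing in $g$, and $\pi(i,0)=0$. For $i,g\ge1$ we have
$$\pi(0,g)=1,\qquad\pi(i,g)=\theta\,\pi(i-1,g)+(1-\theta)\,\pi(i-1,g-1).$$
Define
$$\Psi_j:=\mathbb E_{t_1,\dots,t_j}\sum_{a\in\mathcal A_j}\pi(\rho-j,\,v-\lambda(a))\,\mu(a).$$

In Step 3, each $a'$ gains height with probability at least $1-\theta$, and each of the two refinements costs at most $\zeta$. Hence $\Psi_j\le\Psi_{j-1}+2\zeta$. Step 2 gives $\Psi_0\le\pi(\rho,v)\,\mathrm{wr}_z(H)+\zeta$. Therefore
$$\Psi_\rho\le\pi(\rho,v)\,\mathrm{wr}_z(H)+(2\rho+1)\zeta.\tag{3}$$

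**Step 5. Combining the bounds.** For fixed $t$, the function $\nu_t$ also satisfies (1) up to error $\eta$ in each replacement made above. If the new gate lies in $S_t$, the identity is exact. Otherwise it is equation (1) for $a\cup e_t$, or all its terms vanish.

An assignment of height $v$ has a wrong gate in $S_t$, so its $\nu_t$-value is zero. Thus
$$\sum_{a\in\mathcal A}\nu_t(a)\ \le\sum_{a\in\mathcal A_\rho,\ \lambda(a)<v}\nu_t(a)+\zeta\ \le\sum_{a\in\mathcal A_\rho,\ \lambda(a)<v}\mu(a)+2\zeta,$$
where the second step follows by refining to $S_t$. The expectation of the last sum is $\Psi_\rho$. Together with (2) and (3), this gives
$$(1-\pi(\rho,v))\,\mathrm{wr}_z(H)\le\mathbb E_t\,\mathrm{wr}_z(S_t)+(2\rho+5)\zeta,$$
and $(2\rho+5)\zeta\le\Delta$.

Finally,
$$\pi(\rho,v)\le2^\rho\theta^{\rho-v}\le(4\rho)^\rho q^{v-\rho}\le q^{\rho/K+v-\rho},$$
where the first step is a union bound over the set of failed trials, and the last step uses $4\rho\le q^{1/K}$. For $\rho=r$ the bound is $B^{-1}q^{-v}\le\alpha$. For $\rho=3r$ it is $B^{-3}q^{-5v}\le\beta$. ∎

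## 6 Errors Do Not Accumulate

Section 6.1 defines registers. Section 6.2 constructs a gadget for each map $\Phi_\ell$. Section 6.3 bounds its error.

### 6.1 Registers

**Definition 6.1 (Register).** A register $X$ consists of variables $X_{t,\sigma}$ for $t,\sigma\in\mathbb F_q^{3r}$ and a variable $|X|$. It comes with the equations $\sum_\sigma X_{t,\sigma}=|X|$ for all $t$. Its error with respect to a state $z$ is the linear function
$$\mathrm{err}_z(X):=\mathbb E_t\sum_{\sigma\ne\mathrm{Long}_t(z)}X_{t,\sigma}.$$
We write $X=[z]$ if $|X|=1$ and $X_{t,\sigma}$ is the indicator of $\sigma=\mathrm{Long}_t(z)$.

Every $\eta$-solution satisfies $0\le\mathrm{err}_z(X)\le|X|+\eta$.

A block *reads* $X$ if we add the equations $X_{t,\sigma}=\mu(\mathrm{Long}^{\rm in}_t\mapsto\sigma)$. It *writes* $Y$ if we add the equations $Y_{t,\sigma}=\mu(\mathrm{Long}^{\rm out}_t\mapsto\sigma)$.

**Lemma 6.2.** If a block for $g$ reads $X$, then every $\eta$-solution and every state $z$ satisfy

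- Part 1. $(1-\beta)\,\mathrm{wr}_z(H)\le\mathrm{err}_z(X)+O(\Delta)$ whenever $|H|\le3r$.
- Part 2. $(1-\alpha)\,\mathrm{err}_z(X)\le\mathbb E_t\,\mathrm{wr}_z(\mathrm{Short}^{\rm in}_t)+O(\Delta)$.
- Part 3. If the block writes $Y$, then $(1-\beta)\,\mathrm{err}_{g(z)}(Y)\le\mathrm{err}_z(X)+O(\Delta)$.

*Proof.* The reading equations give
$$|\mathrm{err}_z(X)-\mathbb E_t\,\mathrm{wr}_z(\mathrm{Long}^{\rm in}_t)|\le q^{3r}\eta\le\Delta.$$
The writing equations give the same bound for $\mathrm{err}_{g(z)}(Y)$ and $\mathrm{Long}^{\rm out}_t$.

Part 1 now follows from Part 2 of Lemma 5.4. For Part 2, apply Part 1 of Lemma 5.4 to $H=\mathrm{Long}^{\rm in}_{t'}$ and average over $t'$. For Part 3, apply Part 1 of this lemma to $H=\mathrm{Long}^{\rm out}_{t'}$ and average over $t'$. ∎

### 6.2 The Recursive Gadget

**Definition 6.3 (Gadget).** The gadget $\mathcal G_\ell$ is a homogeneous linear system with an input register $X$ and an output register $Y$.

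The gadget $\mathcal G_0$ is a chain of blocks, one for each local map in $\Phi_0$. The first block reads $X$, each later block reads the register written by its predecessor, and the last block writes $Y$.

For $\ell\ge1$, partition the $P$ positions of the short code into $B$ sets $I_1,\dots,I_B$ of equal size. The gadget $\mathcal G_\ell$ has registers $X_0,\dots,X_B=Y$ and the following parts.

1. A block for $\mathrm{save}_\ell$ reads $X$ and writes $X_0$.
2. A block for the identity map, called the *dispatcher*, reads $X_0$. We write $m_{t,\sigma}$ for its variable $\mu(\mathrm{Short}^{\rm in}_t\mapsto\sigma)$.
3. For each $t,\sigma\in\mathbb F_q^r$ there is a *lane*. It consists of
   - a copy of $\mathcal G_{\ell-1}$ with input $X^{t,\sigma}$ and output $Y^{t,\sigma}$;
   - the equation $|Y^{t,\sigma}|=m_{t,\sigma}$;
   - a block for $\mathrm{restore}_\ell$, called the *guard*, which reads $X^{t,\sigma}$ and has the extra equation $\mu(\mathrm{Short}^{\rm out}_t\mapsto\sigma)=m_{t,\sigma}$.
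4. For each $j\in[B]$ and each $t\in I_j$ there are the entrywise equations
$$\sum_\sigma X^{t,\sigma}=X_{j-1},\qquad\sum_\sigma Y^{t,\sigma}=X_j.\tag{4}$$

**Lemma 6.4 (Size and completeness).** For every $\ell\le h$ we have

- Part 1. $\mathcal G_\ell$ has at most $P^{2\ell}T^{o(1)}$ variables and equations, with coefficients in $\{0,\pm1\}$.
- Part 2. Each equation contains $T^{o(1)}$ variables, and each variable occurs in $T^{o(1)}$ equations.
- Part 3. For every state $z$, there is an exact $0/1$ solution with $X=[z]$ and $Y=[\Phi_\ell(z)]$. It has at most $P^\ell T^{o(1)}$ ones.

*Proof.* The gadget $\mathcal G_0$ has size $T^{o(1)}$. The gadget $\mathcal G_\ell$ consists of $P^2$ copies of $\mathcal G_{\ell-1}$ and $T^{o(1)}$ further variables and equations. Summing a geometric series gives Part 1. Each variable is used only by the gadget that introduces it and by that gadget's parent, which gives Part 2.

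We prove Part 3 by induction. For $\ell=0$, use the honest solution in every block.

For $\ell\ge1$, let $z_j$ be as in Fact 4.1 and put $\sigma_t:=\mathrm{Short}_t(z_0)$. Set $X_j=[z_j]$, and use the honest solutions for the blocks in items 1 and 2. Then $m_{t,\sigma}$ is the indicator of $\sigma=\sigma_t$.

Set all variables in lanes with $\sigma\ne\sigma_t$ to zero. In lane $(t,\sigma_t)$ with $t\in I_j$, use the inductive solution and the honest guard for $z_{j-1}$. The extra equation of the guard holds by Fact 4.1. Only $P$ lanes are nonzero, which gives the bound on the number of ones. ∎

### 6.3 The Error Bound

**Lemma 6.5 (Soundness).** If the following conditions hold

- $0\le\ell\le h$, and $z$ is a state;
- we are given an $\eta$-solution of $\mathcal G_\ell$;
- $\xi_\ell:=(4B)^\ell q^{3k}\eta$;

then we have
$$\mathrm{err}_{\Phi_\ell(z)}(Y)\le(1+\delta)\,\mathrm{err}_z(X)+\xi_\ell .$$

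*Proof.* For $\ell=0$, apply Part 3 of Lemma 6.2 at most $s$ times. Since $s\le B$, the total factor is at most $(1-\beta)^{-B}\le1+\delta$. The additive term is $O(s\Delta)\le\xi_0$.

Now let $\ell\ge1$. Take $z_j$ and $\sigma_t$ as in the previous proof, and define
$$E_j:=\mathrm{err}_{z_j}(X_j),\qquad W_t:=\sum_{\sigma\ne\sigma_t}m_{t,\sigma},\qquad U:=\max\{E_0,\ \max_tW_t\}.$$
Thus $W_t$ is the mass sent to wrong lanes at position $t$.

**Step 1. The dispatcher.** In the dispatcher, $W_t=\mathrm{wr}_{z_0}(\mathrm{Short}^{\rm in}_t)$. Parts 1 and 2 of Lemma 6.2 give
$$(1-\beta)U\le E_0+O(\Delta),\qquad\mathbb E_tW_t\ge(1-\alpha)(1-\beta)U-O(\Delta).\tag{5}$$

**Step 2. Wrong lanes absorb error.** Fix $j\in[B]$ and $t\in I_j$. In a guard with true input $z_{j-1}$, the true value of $\mathrm{Short}^{\rm out}_t$ is $\sigma_t$, by Fact 4.1. So for $\sigma\ne\sigma_t$, the guard of lane $(t,\sigma)$ satisfies
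$$\mathrm{wr}_{z_{j-1}}(\mathrm{Short}^{\rm out}_t)\ge m_{t,\sigma}-\eta.$$
Part 1 of Lemma 6.2 then gives
$$\mathrm{err}_{z_{j-1}}(X^{t,\sigma})\ge(1-\beta)\,m_{t,\sigma}-O(\Delta).$$
By (4) and the linearity of $\mathrm{err}$, the error left for the correct lane is
$$\mathrm{err}_{z_{j-1}}(X^{t,\sigma_t})\le E_{j-1}-(1-\beta)W_t+O(P\Delta).\tag{6}$$

**Step 3. One stage.** With $\xi':=\xi_{\ell-1}+O(P\Delta)$, we have
$$\begin{aligned}E_j&\le W_t+\mathrm{err}_{z_j}(Y^{t,\sigma_t})+O(P\Delta)\\&\le W_t+(1+\delta)\big(E_{j-1}-(1-\beta)W_t\big)+\xi'\\&\le(1+\delta)E_{j-1}-(\delta-2\beta)W_t+\xi'.\end{aligned}$$
The first step uses (4) and bounds the output error of each wrong lane by its mass. The second step uses the induction hypothesis and (6). The third step uses $\delta\le1$.

**Step 4. All stages.** Let $\overline W_j$ be the average of $W_t$ over $I_j$, and put
$$\tau_j:=\delta U-(\delta-2\beta)\overline W_j.$$
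Then $\tau_j\ge0$, because $0\le\overline W_j\le U$. Averaging Step 3 over $I_j$ gives
$$E_j-U\le(1+\delta)(E_{j-1}-U)+\tau_j+\xi'.$$
Since $E_0\le U$ and $(1+\delta)^B\le3$, we obtain
$$E_B\le U+3\sum_{j=1}^B\tau_j+3B\xi'.$$
Moreover,
$$\sum_{j=1}^B\tau_j=U-(1-2B\beta)\,\mathbb E_tW_t\le(\alpha+\beta+2B\beta)U+O(\Delta)\le0.13\,\delta U+O(\Delta),$$
where the first step uses $B\delta=1$ and the second uses (5).

By (5) and Part 3 of Lemma 6.2, applied to the block for $\mathrm{save}_\ell$,
$$U\le(1-\beta)^{-2}\,\mathrm{err}_z(X)+O(\Delta).$$
Combining these bounds,
$$E_B\le(1+0.4\,\delta)(1-\beta)^{-2}\,\mathrm{err}_z(X)+3B\xi_{\ell-1}+O(BP\Delta).$$
The leading factor is at most $1+\delta$. The last term is at most $B\xi_{\ell-1}$, because $\xi_{\ell-1}\ge q^k\Delta$ and $P=q^r$. Since $z_B=\Phi_\ell(z)$, the lemma follows. ∎

## 7 From Circuits to Softmax Regression

Section 7.1 completes the linear system. Section 7.2 turns it into a softmax instance.

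### 7.1 The Linear System

**Theorem 7.1 (Robust simulation).** Fix $\gamma>0$. From an instance of the iterated circuit problem with $T$ sufficiently large, one can construct $C\in\{0,\pm1\}^{n_0\times d_0}$ and $c\in\{0,1\}^{n_0}$, with work $T^{O(1)}$ and depth $T^{o(1)}$, such that

- $n_0,d_0\le T^{2+\gamma}$;
- every row and column of $(C\mid c)$ has at most $T^\gamma$ nonzero entries;
- if the answer is $1$, then $Cp=c$ for some $p\in\{0,1\}^{d_0}$ with at most $T^{1+\gamma}$ ones;
- if the answer is $0$, then $\|Cp-c\|_\infty\ge T^{-1-\gamma}$ for every $p\ge0$.

*Proof.* Choose $K$ with $2K/(K-3)<2+\gamma$. Let $z$ be a state that holds $u$ and a zero counter on the inputs of slot $0$. Since $B^h\ge T$, a fixed bit of $z':=\Phi_h(z)$ is the answer. Let $G^*$ be the input gate for that bit.

The system consists of

- the gadget $\mathcal G_h$;
- the equations $X=[z]$;
- a block for the identity map that reads $Y$, with the extra equation $\mu(G^*\mapsto1)=1$.

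**Proof of size and completeness.** Fact 4.2 gives $P^h\le T^{K/(K-3)+o(1)}$. The first three claims follow from Lemma 6.4, using the honest solution for $z'$ in the last block.

**Proof of soundness.** Suppose the answer is $0$, and take any $\eta$-solution. In the last block, $\mathrm{wr}_{z'}(\{G^*\})\ge1-\eta$. Also $\mathrm{err}_z(X)\le q^{3r}\eta$. Therefore
$$(1-\beta)(1-\eta)\le\mathrm{err}_{z'}(Y)+O(\Delta)\le\xi_h+O(\Delta)\le T^{1+o(1)}\eta,$$
where the three steps use Lemma 6.2, Lemma 6.5 and Fact 4.2. Hence $\eta\ge T^{-1-o(1)}$.

**Proof of construction cost.** Each variable and equation is named by its sequence of lanes and a local index. This takes $O(\log T)$ bits. Checking a name, or computing a coefficient from two names, takes time $T^{o(1)}$. In particular, it does not require iterating $F$. We process all names in parallel and number the valid ones by prefix sums. ∎

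### 7.2 The Softmax Instance

**Lemma 7.2.** If the following conditions hold

- $(C,c)$ is given by Theorem 7.1;
- $n$ is an integer with $T^{2+2\gamma}\le n\le T^{O(1)}$;
- $b=e_1\in\mathbb R^n$ is the first standard basis vector;

then one can construct $A\in\mathbb R^{n\times d}$, with polynomial work and polylogarithmic depth, such that

- Part 1. $d\le n$, $\|A\|\le1$, and the entries of $A$ have $O(\log n)$ bits.
- Part 2. If the answer is $1$, then some $x$ with $\|x\|_2\le0.1\,T^{3/2+4\gamma}$ has $L_{\rm sq}(x)\le10^{-3}$ and $L_{\rm ce}(x)\le10^{-3}$.
- Part 3. If the answer is $0$, then $(Ax)_1\le\max_{i\ge2}(Ax)_i$ for every $x$.

*Proof.* Choose powers of two $\Lambda\in[2T^{1+2\gamma},4T^{1+2\gamma}]$ and $S\in[2T^\gamma,4T^\gamma]$. Write $x=(p,p_0)\in\mathbb R^{d_0+1}$. Let $A_0x$ list the values
$$p_0/\Lambda,\qquad\pm(Cp-p_0c)_i\quad(i\in[n_0]),\qquad-p_j\quad(j\in[d_0]),$$
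followed by enough zeros to make $n$ rows. Set $A:=A_0/S$.

**Proof of Part 1.** The rows of $A_0$ have $\ell_1$ norm at most $T^\gamma$, and its columns have $\ell_1$ norm at most $3T^\gamma$. Hence $\|A_0\|\le\sqrt3\,T^\gamma\le S$. The other claims are immediate.

**Proof of Part 2.** Take the $0/1$ solution $p$, and put $x:=S\Lambda\ln(1000n)\cdot(p,1)$. Its norm is $O(T^{3/2+3.5\gamma}\log T)$, which meets the claimed bound for large $T$.

The first entry of $Ax$ is $\ln(1000n)$, and all other entries are at most $0$. Thus $f(x)_1\ge1/(1+10^{-3})$. It follows that
$$L_{\rm ce}(x)=-\ln f(x)_1\le10^{-3},\qquad L_{\rm sq}(x)\le(1-f(x)_1)^2\le10^{-6}.$$

**Proof of Part 3.** Let $V:=\max_{i\ge2}(A_0x)_i$. We have $V\ge0$, because the residuals appear with both signs. So the claim holds when $p_0\le0$.

Suppose $p_0>0$, and let $p':=\max\{p,0\}/p_0$ entrywise. Every entry of $p$ is at least $-V$. Hence
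$$T^{-1-\gamma}\le\|Cp'-c\|_\infty\le(1+T^\gamma)\,V/p_0,$$
where the first step follows from Theorem 7.1. This gives $p_0/\Lambda\le V$. ∎

## 8 Main Result

> **Algorithm 1.** Evaluating an iterated circuit by softmax regression.
>
> **Input:** an instance $(T,F,u)$. **Constants:** $a,\gamma>0$.
>
> 1. Build $(C,c)$ by Theorem 7.1.
> 2. Set $n:=\lceil\max\{T^{2+2\gamma},\,T^{(3/2+4\gamma)/a}\}\rceil$ and $R:=\lceil n^a\rceil$.
> 3. Build $(A,b)$ by Lemma 7.2.
> 4. Solve the bounded or regularized problem with $\epsilon=0.1$, obtaining $\tilde x$.
> 5. Return $1$ if $(A\tilde x)_1>\max_{i\ge2}(A\tilde x)_i$, and return $0$ otherwise.

**Theorem 8.1 (Formal version of Theorem 1.5).** Fix rational constants $a,\kappa>0$ with $\kappa<\min\{1/2,2a/3\}$. Fix one of the two losses and one of the two problems in Definition 1.2. Suppose a parallel algorithm

- solves this problem with $\epsilon=0.1$ whenever $d\le n$, $R=\lceil n^a\rceil$, $b=e_1$ and $A$ has $O(\log n)$-bit entries;
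- has work $n^{O(1)}$;
- has depth $O(n^{\min\{1/2,\,2a/3\}-\kappa})$.

Then the iterated circuit problem can be solved with work $T^{O(1)}$ and depth $O(T^{1-\kappa})$, so Hypothesis 1.4 is false.

*Proof.* Run Algorithm 1 with $\gamma:=\kappa/3$.

**Proof of correctness.** If the answer is $0$, the algorithm returns $0$ by Part 3 of Lemma 7.2.

Suppose the answer is $1$. The point $x$ in Part 2 of Lemma 7.2 has $\|x\|_2\le0.1R$, so its regularization term is at most $0.005$. The optimum of either problem is therefore below $0.01$. With probability at least $2/3$, the solver returns $\tilde x$ with $L(\tilde x)\le0.11$.

If $f(\tilde x)_1\le1/2$, we would have $L_{\rm sq}(\tilde x)\ge1/8$ and $L_{\rm ce}(\tilde x)\ge\ln2$. Both values exceed $0.11$. Hence $f(\tilde x)_1>1/2$, and the algorithm returns $1$.

**Proof of work and depth.** Since $n=T^{O(1)}$, the work is polynomial in $T$. All steps except Step 4 have depth $T^{o(1)}$. The choice of $n$ gives
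$$n^{\min\{1/2,\,2a/3\}}=O(T^{1+3\gamma})\qquad\text{and}\qquad n\ge T^2.$$
So Step 4 has depth $O(T^{1+3\gamma-2\kappa})=O(T^{1-\kappa})$. ∎

**Theorem 8.2 (Formal version of Theorem 1.6).** Fix a rational $\kappa\in(0,1/2)$. Consider feasible linear programs with

- $n$ inequality constraints and at most $n$ variables;
- all coefficients and right-hand sides in $\{0,\pm1\}$;
- all variables restricted to $[0,1]$.

If a parallel algorithm approximates their optimal value within additive error $1/n$, with work $n^{O(1)}$ and depth $O(n^{1/2-\kappa})$, then Hypothesis 1.4 is false.

*Proof.* Apply Theorem 7.1 with $\gamma:=\kappa$, and form the program
$$\min\ \eta\qquad\text{subject to}\qquad-\eta\mathbf 1\le Cp-c\le\eta\mathbf 1,\quad p\in[0,1]^{d_0},\quad\eta\in[0,1].$$
It is feasible, as $p=0$ and $\eta=1$ show. Repeat constraints until there are $n=\lceil T^{2+2\gamma}\rceil$ of them.

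If the answer is $1$, the optimum is $0$. If the answer is $0$, the optimum is at least $T^{-1-\gamma}\ge n^{-1/2}$. An approximation within $1/n$ separates the two cases for large $T$.

The total work is polynomial in $T$, and the total depth is
$$T^{o(1)}+O\big(T^{(2+2\kappa)(1/2-\kappa)}\big)=O(T^{1-\kappa}).\qquad∎$$
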